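# Certifying Generalization of Black-Box Learners by Adversarial Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\gamma$-uniformly stable learning algorithm has generalization gap $O(\gamma L+\sqrt{L/n})$ with probability $1-\delta$, where $L=\log(2/\delta)$. Stability, however, cannot be confirmed by black-box experiments. We show that the resulting bound can still be certified. A certifier receives the $n$ training examples and $N$ unlabeled inputs, and may rerun the algorithm on $Q$ subsamples. It must output an upper confidence bound on the risk of the model trained on all $n$ examples, valid for every algorithm and distribution. We prove three results. (i) A certifier that preferentially deletes well-fitted examples has width $O(\sqrt{L/n}+L/N+(\gamma L)^{Q/(Q+1)})$ on stable algorithms, so $O(\log n)$ retrainings certify the optimal stability bound. (ii) This width is optimal up to absolute constants when $\delta\le 1/(32(Q+1)^3)$. (iii) Certifiers whose splits do not depend on the data, as in cross-validation, need exponentially many retrainings in $1/\gamma$ to reach width $O(\gamma)$ at fixed confidence.

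## 1 Introduction

When labels are expensive, one would like to train on all of them and still report a reliable bound on the risk of the resulting model. Algorithmic stability (Bousquet and Elisseeff, 2002) makes this possible. If no example can change the loss by more than $\gamma$, then with high probability the risk is within $O(\gamma L+\sqrt{L/n})$ of the training error. This rate was reached through a sequence of improvements (Feldman and Vondrák, 2018, 2019; Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026).

The hypothesis is a statement about all datasets. It can be proved for particular algorithms, but a user who can only run a training program cannot check it. Kim and Barber (2023) show that even an average form of stability cannot be tested with useful power unless the available data greatly exceed the training size.

Holdout bounds need no assumption on the algorithm, but they concern a model trained on less data. One can transfer them to the full model by measuring the difference between the two models on unlabeled inputs (Kääriäinen, 2005; Bax and Le, 2015). For a stable algorithm, withholding $k$ examples costs about $\sqrt{L/k}+\gamma k$, which is at best of order $(\gamma L)^{1/3}$. In the common regime $\gamma\asymp n^{-1/2}$, this certifies $n^{-1/6}$ although the true gap is $O(n^{-1/2})$.

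We determine how tight a black-box bound can be on stable algorithms if it must remain valid for all algorithms. Our results are the following.

- We give a certifier that is valid for every algorithm, distribution and bounded loss (Theorem 1).
- If the algorithm is stable to deletions from the observed sample, the certificate exceeds the training error by $O(\sqrt{L/n}+L/N+(\gamma L)^{Q/(Q+1)})$. Thus $O(\log n)$ retrainings and $O(\sqrt{nL})$ unlabeled inputs match the best bound available when stability is assumed (Theorem 2).
- All three terms are necessary, including the exponent $Q/(Q+1)$ (Theorem 3).
- The deletions must depend on the data. At $\gamma=n^{-1/2}$, data-independent splits need $e^{\Omega(\sqrt n)}$ retrainings to achieve what adversarial deletions achieve with $O(\log n)$ (Theorem 4).

## 2 Related Work

### 2.1 Algorithmic stability

Uniform stability holds for regularized risk minimization (Bousquet and Elisseeff, 2002) and, in expectation, for stochastic gradient methods (Hardt et al., 2016). Feldman and Vondrák (2019) and Bousquet et al. (2020) proved nearly optimal high-probability bounds. Nguyen-Cung and Nguyen (2026) removed the last factor of $\log n$. Their proof introduces random thresholds and counts the fixed points of a random map. The random levels in our certifier play a related role, but we reconstruct the sample in stages that can be executed and checked. Lower bounds on the gap appear in Liu and Lu (2020) and Dewasurendra (2026).

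Elmecker-Plakolm and Wicker (2026) derive generalization bounds from stability quantities certified on a particular sample. Our procedure does not certify any stability quantity. It examines only $Q$ subsamples.

### 2.2 Assumption-free validation

Blum et al. (1999) give assumption-free guarantees for randomized combinations of models trained on parts of the data. Kääriäinen (2005) and Bax and Le (2015) are closest to our setting, since they bound the risk of the full model using unlabeled data. Cross-validation intervals with shorter, asymptotic widths rely on stability assumptions (Austern and Zhou, 2020; Bayle et al., 2020).

The impossibility results of Kim and Barber (2023) and Luo and Barber (2024) concern properties of an algorithm over fresh training sets. Our target is the risk of one fitted model, so they do not apply.

Two of our tools are adaptations of known ideas. Lemma 1 is a form of the principle of statistically equivalent blocks (Tukey, 1947; Fraser, 1951). The lower bounds use the exponential mechanism (McSherry and Talwar, 2007), coupled across subsamples by shared exponential variables as in the Poisson matching lemma (Li and Anantharam, 2021). We prove the forms we need.

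## 3 Preliminaries

Throughout, $0<\delta\le 1/6$, $L=\log(2/\delta)$, $\gamma>0$ and $Q,N\ge1$. We write $Pu=\int u\,dP$. All maps and sets that occur are assumed measurable.

### 3.1 Black-box certification

Let $D=(Z_1,\dots,Z_n)$ be i.i.d. from $P$, with $Z_i=(X_i,Y_i)\in\mathcal Z=\mathcal X\times\mathcal Y$. For $I\subseteq[n]$, let $D_{-I}$ be the list of pairs $(i,Z_i)$ with $i\notin I$. An algorithm $A$ maps such a list to a predictor $f_{-I}$. It need not be symmetric. If it is randomized, we fix one seed for all calls.

For a known loss $\ell$ with values in $[0,1]$, put
$$
h_{-I}(x,y)=\ell(f_{-I}(x),y),\qquad h=h_{-\emptyset},\qquad R=Ph,\qquad \widehat R=\frac1n\sum_{i=1}^n h(Z_i).
$$

A *certifier* is a randomized procedure that receives $D$ and independent unlabeled inputs $X'_1,\dots,X'_N\sim P_X$. It may adaptively request up to $Q$ sets $I$. It sees the predictions of $f_{-\emptyset}$ and of each requested $f_{-I}$ at its $n+N$ inputs, and outputs a number $U$.

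The certifier is *valid* if
$$
\mathbb P(R>U)\le\delta\quad\text{for every }A\text{ and every }P.
$$
It is *oblivious* if its requests depend only on its own random coins. Leave-one-out, $K$-fold and repeated random splitting are oblivious, however their results are processed.

### 3.2 Stability and width

The algorithm is *$\gamma$-uniformly stable* if $\|h_{-I}-h_{-(I\cup\{i\})}\|_\infty\le\gamma$ for all $D$, $I$ and $i$. An algorithm that is stable under replacement fits this definition once deleted positions are filled with a fixed example.

A certifier has *width* $w$ if
$$
\mathbb P(U\le R+w)\ge \tfrac12\quad\text{for every }\gamma\text{-uniformly stable }A\text{ and every }P.
$$
Validity is required for all algorithms, while width is measured on stable ones.

### 3.3 The certification procedure

For $|I|<n$, center each loss by its own training error:
$$
g_{-I}=h_{-I}-\frac1{n-|I|}\sum_{i\notin I}h_{-I}(Z_i),\qquad g=g_{-\emptyset}.
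$$
These functions take values in $[-1,1]$, and $Pg=R-\widehat R$. The weights $q_i=1-g(Z_i)$ lie in $[0,2]$ and sum to $n$. Set $\beta=2\gamma+1/n$.

**Algorithm 1 (adversarial deletion).** The parameters are $\gamma$, $\delta$, $Q$ and an integer $1\le m\le n/4$.

1. Draw $i_1,\dots,i_m$ in turn without replacement, each with probability proportional to $q_i$ among the remaining indices. Give $i_j$ a level $V_j$, drawn uniformly from $[g(Z_{i_j}),1]$.
2. Set $u_0\equiv1$ and $I_1=\{i_1,\dots,i_m\}$.
3. For $t=1,\dots,Q$, retrain on $D_{-I_t}$ and set
$$
u_t=\min\{u_{t-1},\ g_{-I_t}+\beta|I_t|\},\qquad I_{t+1}=\{i_j: V_j<u_t(Z_{i_j})\}.
$$
4. Set $u_{Q+1}=u_Q-2\beta|I_Q|$.
5. Check the following conditions.
   - (C1) $V_j\ge u_{Q+1}(Z_{i_j})$ for all $j\le m$.
   - (C2) $g(X'_l,y)\le u_Q(X'_l,y)$ for all $l\le N$ and $y\in\mathcal Y$.
6. If a check fails, return $U=1$. Otherwise return
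$$
U=\min\Big\{1,\ \widehat R+\frac Lm+\frac mn+2\beta|I_Q|+\frac{2L}N\Big\}.
$$

The procedure has three stages.

- **Attack.** It hides $m$ examples, favoring those that the model fits well.
- **Recovery.** Each retrained model proposes an upper envelope $u_t$ for $g$. A hidden example is restored once the envelope falls to its level.
- **Check.** It tests whether the last envelope accounts for all hidden examples, and whether it lies above $g$ on fresh inputs.

## 4 Main Results

We first establish the validity and width of Algorithm 1. We then show that neither its number of retrainings nor its data-dependent choice of deletions can be avoided.

### 4.1 Validity and width of the certificate

Our benchmark is the following result, which is not used in our proofs.

**Proposition 1** (Nguyen-Cung and Nguyen, 2026, Corollary 1). *Suppose that replacing one example in any dataset changes the loss at every point by at most $\gamma$. Then, with probability at least $1-\delta$,*
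$$
|R-\widehat R|\le e\Big[33\gamma\log(e^2/\delta)+\sqrt{2\log(e^2/\delta)/n}\Big].
$$

Algorithm 1 needs no such hypothesis. Its parameter $\gamma$ is only a guess.

**Theorem 1.** *Algorithm 1 is valid for every choice of its parameters.*

The proof is in Appendix A.2. The marked examples $(Z_{i_j},V_j)$ are sampled from the region between the graph of $g$ and level $1$. This region has area $1$ under the empirical distribution, but area $1-(R-\widehat R)$ under $P$. Recovery rebuilds the region using only the marked examples already inside it. A region grown in this way, with population area at most $1-\varepsilon$, captures all $m$ of them with probability at most $(1-\varepsilon)^me^{m^2/n}$.

For the certificate to be tight, stability is needed only near the observed sample.

**Assumption 1.** For all $|I|\le m$, all $x\in\{X_1,\dots,X_n,X'_1,\dots,X'_N\}$ and all $y\in\mathcal Y$,
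$$
|h_{-I}(x,y)-h(x,y)|\le\gamma|I|.
$$

Uniform stability implies this assumption for every sample. We choose the parameters as
$$
\kappa=30\beta L,\qquad \theta=\kappa^{Q/(Q+1)},\qquad m=\big\lfloor\min\{\sqrt{nL},\,L/\theta\}\big\rfloor. \tag{1}
$$
If $\kappa>1$, we simply return $U=1$.

**Theorem 2.** *Use the parameters (1), and let*
$$
\Delta=15\sqrt{\frac Ln}+\frac{2L}N+124\,(\gamma L)^{Q/(Q+1)}.
$$

*(a) For every fixed $D$ and $X'$ satisfying Assumption 1, we have $U\le\widehat R+\Delta$ with probability at least $1-\delta$ over the certifier's coins.*

*(b) If $A$ is $\gamma$-uniformly stable, then $U\le R+2\Delta$ with probability at least $1-3\delta$. In particular, the certifier has width $2\Delta$.*

The proof is in Appendix A.3. When $k$ examples are hidden, the envelope is within $2\beta k$ of $g$, so only $O(\beta mk)$ examples are expected to remain hidden. The hidden set therefore shrinks geometrically.

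For $\gamma L<1$, taking $Q=\lceil\log_2(1/(\gamma L))\rceil$ and $N\ge\sqrt{nL}$ gives
$$
\Delta=O\big(\gamma L+\sqrt{L/n}\big).
$$
Increasing $\gamma$ to $1/n$ does not change this order, so $O(\log n)$ retrainings always suffice. Theorems 1 and 2 also give a short independent proof of Proposition 1, with different constants.

**Remark 1.** If no unlabeled inputs are available, one can set aside $\lceil\sqrt{nL}\rceil$ examples before training and certify the model trained on the rest. If $\gamma$ is unknown, one can try the $O(\log n)$ dyadic values between $1/n$ and $1$, divide $\delta$ equally among them, and report the smallest bound. This adds $O(\log\log n)$ to $L$.

### 4.2 Impact of the number of retrainings

The lower bounds hold for one fixed prediction problem. Take $\mathcal X=\{\pm1\}^{\mathbb N\times\mathbb N}$, $\mathcal Y=\{\pm1\}$, predictions in $[-1,1]$, and
$$
\ell(a,y)=|a-y|/2=(1-ay)/2. \tag{2}
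$$

**Theorem 3.** *Let $\gamma L\le1$, let $J>Q$ be an integer, and let $\delta\le(1-Q/J)^3/32$. If a valid certifier for (2) uses $Q$ retrainings and has width $w$, then*
$$
w\ge\max\Big\{\frac14\min\Big(1,\sqrt{\frac Ln}\Big),\ \ \frac1{16}\min\Big(1,\frac LN\Big),\ \ \frac1{64}(\gamma L)^{1-1/J}\Big\}.
$$

Take $J=Q+1$. For $\gamma L\le 1$ and $\delta\le1/(32(Q+1)^3)$, Theorems 2 and 3 show that the optimal width is
$$
\Theta\Big(\min\Big\{1,\ \sqrt{\frac Ln}+\frac LN+(\gamma L)^{Q/(Q+1)}\Big\}\Big),
$$
with absolute constants. Taking $J=2Q$ instead shows that, for every $\delta\le1/256$, width $O(\gamma L)$ requires $Q=\Omega(\log(1/(\gamma L)))$.

The proof is in Appendices A.4 and A.5. We divide the possible deletion sizes into $J$ geometric windows, some of which the certifier must skip. An unstable algorithm can then hide an overfitted feature. The feature stays unchanged for deletions below a skipped window and is absent for deletions above it.

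### 4.3 Impact of adversarial deletion

The next result shows that ordinary resampling cannot replace the attack.

**Theorem 4.** *Let $\gamma L\le1$ and $\delta\le1/32$. If a valid oblivious certifier for (2) uses $Q$ retrainings and has width $w$, then, for every $N$,*
$$
w\ge\frac{L\sqrt\gamma}{48\sqrt{L+\log(Q+1)}}.
$$

The proof is in Appendix A.6. Deleting $k$ examples chosen in advance changes the evidence for an overfitted feature on the scale $\sqrt k$. Deleting examples that support the feature changes it on the scale $k$.

At fixed $\delta$ and as $\gamma\to0$, an oblivious certifier thus needs $Q=e^{\Omega(1/\gamma)}$ to reach width $O(\gamma)$.

## 5 Examples

In both examples, $\delta$ is a sufficiently small constant and $N\ge\sqrt n$.

**Example 1 (auditing a regularized learner).** A provider claims that its program minimizes a convex Lipschitz loss in a bounded-kernel space, with penalty $\lambda\|f\|^2$ and $\lambda\asymp n^{-1/2}$. If the claim is true, then $\gamma=O(n^{-1/2})$ (Bousquet and Elisseeff, 2002). An auditor wants a risk bound that remains valid if the claim is false. The widths over all algorithms with $\gamma\asymp n^{-1/2}$ are as follows.

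| Certifier | Retrainings | Width |
|---|---|---|
| Holdout and model comparison | $1$ | $O(n^{-1/6})$ |
| Any oblivious certifier | $\mathrm{poly}(n)$ | $\Omega(n^{-1/4}/\sqrt{\log n})$ |
| Algorithm 1 | $1$ | $\Theta(n^{-1/4})$ |
| Algorithm 1 | $2$ | $\Theta(n^{-1/3})$ |
| Algorithm 1 | $\Theta(\log n)$ | $\Theta(n^{-1/2})$ |

**Example 2 (an exact retraining count).** Let $\gamma=n^{-a}$ with $1/2<a<1$. Width $O(n^{-1/2})$ is attainable exactly when $aQ/(Q+1)\ge1/2$. The least sufficient number of retrainings is therefore $\lceil1/(2a-1)\rceil$, provided $\delta$ is small enough in terms of $a$.

## 6 Conclusion

The optimal generalization bound for stable algorithms can be certified without proving or assuming stability. It suffices to delete well-fitted examples and verify that a few retrainings recover them. The resulting trade-off between width and retrainings is optimal, and data-independent splitting cannot approach it efficiently.

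There are three limitations. The width guarantee requires pointwise stability of the loss, so for the zero-one loss the certificate is valid but need not be tight. The lower bounds cover retraining on subsamples and do not address fabricated training examples. Finally, the constants are not optimized, and we have not evaluated the procedure empirically.

## A Proofs

### A.1 Lemma 1

Let $\mu$ be a $\sigma$-finite measure on $\Omega$. A *growth rule* assigns to each $\omega=(\omega_1,\dots,\omega_k)\in\Omega^k$ sets $W_1\subseteq\dots\subseteq W_T\subseteq\Omega$ with two properties. The set $W_1$ does not depend on $\omega$. Each $W_{t+1}$ is determined by the lists $\{(j,\omega_j):\omega_j\in W_s\}$ for $s\le t$.

**Lemma 1.** *For every growth rule and every $a\ge0$,*
$$
\mu^k\{\omega:\ \omega_1,\dots,\omega_k\in W_T,\ \ \mu(W_T)\le a\}\le a^k .
$$

*Proof.* We use induction on $T$, for all $\mu$, $k\ge0$ and $a$, with the convention $0^0=1$. Let $a_1=\mu(W_1)$. If $a_1>a$, the event is empty, so assume $a_1\le a$. For $T=1$, its measure is $a_1^k\le a^k$.

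For $T>1$, partition $\Omega^k$ according to $S=\{j:\omega_j\in W_1\}$. Fix $S$ and $(\omega_j)_{j\in S}\in W_1^S$. As functions of the remaining coordinates, the sets $W_2\setminus W_1,\dots,W_T\setminus W_1$ form a growth rule on $\Omega\setminus W_1$ with $T-1$ stages.

On the event in question, the last of these sets contains all remaining coordinates and has measure at most $a-a_1$. By induction and Tonelli's theorem, the event has measure at most
$$
\sum_{S\subseteq[k]}a_1^{|S|}(a-a_1)^{k-|S|}=a^k.\qquad\square
$$

### A.2 Proof of Theorem 1

Let $\varepsilon=L/m+m/n$, and define
$$
\mathcal B=\{\text{(C1) holds and }Pu_{Q+1}>\varepsilon\}.
$$
We first show that $\mathbb P(\mathcal B)\le\delta/2$. Since $u_{Q+1}\le1$, we may assume $\varepsilon<1$.

**The sampling density.** Given $D$, the joint density of $(i_1,V_1,\dots,i_m,V_m)$ at distinct indices, with respect to counting and Lebesgue measures, is
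$$
\prod_{j=1}^m\frac{\mathbf 1\{g(Z_{i_j})\le v_j\le1\}}{n-\sum_{l<j}q_{i_l}}
\ \le\ \mathbf 1\{v_1,\dots,v_m\le1\}\prod_{j=0}^{m-1}\frac1{n-2j}. \tag{3}
$$
Indeed, the sampling weight $q_{i_j}$ cancels the length of the interval from which $V_j$ is drawn. The right side of (3) does not depend on the data.

**The growth rule.** Steps 2–4 and condition (C1) are defined for any distinct indices and any levels $v_j\le1$. Fix the ordered tuple $(i_1,\dots,i_m)$ and the examples $D_{-I_1}$. Put
$$
\Omega=\mathcal Z\times(-\infty,1],\qquad \mu=P\otimes\mathrm{Leb},\qquad \omega_j=(Z_{i_j},v_j),
$$
and let $W_t=\{(z,v):u_t(z)\le v\le1\}$ for $1\le t\le Q+1$. These sets increase, and $\mu(W_t)=1-Pu_t$.

The set $W_1$ depends only on the fixed quantities. For $t<Q$, the indexed points in $W_t$ determine $I_{t+1}$ and $D_{-I_{t+1}}$, and together with $u_t$ they determine $u_{t+1}$. The set $W_{Q+1}$ is determined by $u_Q$ and $|I_Q|$. Hence $(W_t)$ is a growth rule.

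On $\mathcal B$, every $\omega_j$ belongs to $W_{Q+1}$ and $\mu(W_{Q+1})\le1-\varepsilon$. We apply (3), integrate over the hidden examples and their levels using Lemma 1, and then integrate over $D_{-I_1}$. Summing over the $\prod_{j=0}^{m-1}(n-j)$ ordered tuples gives
$$
\mathbb P(\mathcal B)\le(1-\varepsilon)^m\prod_{j=0}^{m-1}\frac{n-j}{n-2j}\le\exp\Big(-\varepsilon m+\frac{m^2}n\Big)=\frac\delta2 .
$$
Here we used $(n-j)/(n-2j)\le1+2j/n$ for $j\le n/4$.

**The unlabeled check.** Let $B=\{x: g(x,y)>u_Q(x,y)\text{ for some }y\}$. The functions $g$ and $u_Q$ do not depend on the unlabeled inputs. Therefore
$$
\mathbb P\big(\text{(C2) holds and }P_X(B)>L/N\big)\le e^{-L}=\delta/2.
$$

Suppose both checks pass and neither exceptional event occurs. Since $g\le1$ and $u_Q\ge-1$,
$$
R-\widehat R=Pg\le Pu_Q+2P_X(B)\le\varepsilon+2\beta|I_Q|+\frac{2L}N .
$$
Together with $R\le1$, this gives $R\le U$. If a check fails, then $U=1\ge R$. $\square$

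### A.3 Proof of Theorem 2

If $\kappa=60\gamma L+30L/n>1$, then $\gamma L>1/120$ or $L/n>1/60$. In either case $\Delta\ge1$ and both claims are immediate.

Assume $\kappa\le1$. Then $1\le L\le n/30$ and $\theta\le1$, so the minimum in (1) lies in $[1,n/4]$. Thus $m$ is admissible and is at least half of that minimum.

**The checks pass.** Let $|I|=k\le m$. By Assumption 1, the averages of $h_{-I}$ and $h$ over the retained examples differ by at most $\gamma k$. The latter average differs from $\widehat R$ by at most $k/n$. Hence $|g_{-I}-g|\le\beta k$ at every observed input and every label. At those points,
$$
g\le u_t\le g+2\beta|I_t|\qquad(1\le t\le Q). \tag{4}
$$
The left inequality gives (C2). The right one gives $u_{Q+1}(Z_{i_j})\le g(Z_{i_j})\le V_j$, which is (C1).

**The hidden set shrinks.** Put $E_j=V_j-g(Z_{i_j})$ and $K(s)=|\{j:E_j\le s\}|$. Given the earlier indices and levels, the pair $(i_j,V_j)$ has density at most $1/(n-2m)\le2/n$. The conditional probability that $E_j\le s$ is therefore at most $2s$. For every integer $r\ge1$, it follows that
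$$
\mathbb P(K(s)\ge r)\le\binom mr(2s)^r\le\Big(\frac{2ems}r\Big)^r .
$$
At $s_r=r/(2e^2m)$, the last expression equals $e^{-r}$. Moreover $\sum_{r\ge\lceil L\rceil}e^{-r}\le2e^{-L}=\delta$. So with probability at least $1-\delta$, we have $K(s_r)\le r-1$ for all $r\ge\lceil L\rceil$.

On this event, choosing $r=\lceil\max\{L,2e^2ms\}\rceil$ yields
$$
K(s)\le\max\{L,15ms\}\quad\text{for all }s\ge0.
$$
Let $\rho=30\beta m$, so that $\rho\le\kappa/\theta=\kappa^{1/(Q+1)}\le1$. By (4),
$$
|I_{t+1}|\le K(2\beta|I_t|)\le\max\{L,\rho|I_t|\}.
$$
Induction gives $|I_Q|\le\max\{L,\rho^{Q-1}m\}$, and hence
$$
2\beta|I_Q|\le\frac{\max\{\kappa,\rho^Q\}}{15}\le\frac\theta{15}.
$$

**The final bound.** By (1), $L/m\le2\sqrt{L/n}+2\theta$ and $m/n\le\sqrt{L/n}$. Thus
$$
U-\widehat R\le3\sqrt{\frac Ln}+\frac{31}{15}\,\theta+\frac{2L}N .
$$
The exponent $Q/(Q+1)$ lies in $[1/2,1)$, and $30L/n\le1$. Consequently
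$$
\theta\le60(\gamma L)^{Q/(Q+1)}+\sqrt{30L/n},
$$
which proves (a).

For (b), note that $A$ is also $\gamma$-uniformly stable for the loss $1-\ell$. Theorem 1 and part (a), applied to that loss, give $\widehat R\le R+\Delta$ with probability at least $1-2\delta$. A union bound with (a) completes the proof. $\square$

### A.4 Lemma 2

We construct a family of stable algorithms and an unstable algorithm that imitates them. Validity and width extend to random choices of $(A,P)$ by averaging.

**The stable experiment.** Fix real numbers $0\le k_0<\dots<k_J=1/\gamma$ and positive numbers $\varepsilon_1,\dots,\varepsilon_J$ with sum at most $1/4$. Let $M=2^n$. For $j=(j_1,\dots,j_J)\in[M]^J$, define $P_j$ by letting $X$ have independent uniform signs and setting
$$
P_j(Y=y\mid X=x)=\frac12\Big(1+y\sum_{t=1}^J\varepsilon_tx_{t,j_t}\Big).
$$
Let $\alpha_t(k)$ be $\gamma$ times the length of $[k_{t-1},k_t]\cap[k,\infty)$. The algorithm $A_j$ returns
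$$
f_{-I}(x)=\sum_{t=1}^J\alpha_t(|I|)\,x_{t,j_t}. \tag{5}
$$
Each $\alpha_t$ is nonincreasing. Their sum is at most $1$ and changes by at most $\gamma$ when $k$ increases by one. So $A_j$ predicts in $[-1,1]$ and is $\gamma$-uniformly stable. Its risk under $P_j$ is
$$
R_0=\frac12\Big(1-\sum_t\alpha_t(0)\varepsilon_t\Big).
$$
Write $\mathbb P_0$ for the experiment in which $j$ is uniform and the certifier is run on $(A_j,P_j)$.

**Likelihood ratios.** Fix $t$. Let $P'_j$ be defined like $P_j$ with $\varepsilon_t$ replaced by zero. It does not depend on $j_t$. For $z=(x,y)$, $l\in[M]$ and $S\subseteq[n]$, define
$$
c(z)=\frac{\varepsilon_t\,y}{1+y\sum_{s\ne t}\varepsilon_sx_{s,j_s}},\qquad r_l(z)=1+c(z)x_{t,l},\qquad \Lambda_l(S)=\prod_{i\in S}r_l(Z_i).
$$
Write $\Lambda_l=\Lambda_l([n])$. Then $dP_j/dP'_j=r_{j_t}$. Since $|c|\le4\varepsilon_t/3\le1/3$,
$$
\Lambda_l\le M,\qquad \frac{r_l}{r_{l'}}\le1+3|c|\le e^{4\varepsilon_t}. \tag{6}
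$$

In the stable experiment, let $\mathcal I$ consist of $\emptyset$ and all requested sets $I$ with $|I|<k_t$. Put
$$
H=\frac1M\sum_{l\ne j_t}\ \max_{I\in\mathcal I}\ \Lambda_l(I^c)\,\Lambda_{j_t}(I),\qquad d_t=\frac{\alpha_t(0)\varepsilon_t}2 .
$$

**Lemma 2.** *Suppose the certifier is valid. Every event $\mathcal E\subseteq\{U<R_0+d_t\}$ in the stable experiment satisfies*
$$
\mathbb P_0(\mathcal E)^2\le\delta\big(1+\mathbb E_0[H\mathbf 1_{\mathcal E}]\big).
$$
*If, on $\mathcal E$, all sets in $\mathcal I$ have size at most $k$, then $\mathbb E_0[H\mathbf 1_{\mathcal E}]\le e^{4\varepsilon_tk}$.*

*Proof.* Define a second experiment $\mathbb P_1$. Draw $(j_s)_{s\ne t}$ uniformly, draw the data from $P'_j$, and draw independent standard exponential variables $\xi_1,\dots,\xi_M$. On $D_{-I}$, the algorithm returns (5) with $j_t$ replaced by
$$
\hat\jmath(I)=\arg\min_{l\in[M]}\ \xi_l/\Lambda_l(I^c).
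$$
Ties have probability zero. Under $P'_j$, each $X_{t,l}$ is a uniform sign independent of $Y$. The fitted model therefore has risk $R_0+d_t$, whichever index is selected.

Let $\eta$ collect $(j_s)_{s\ne t}$, $D$, the unlabeled inputs and the certifier's coins. A pair $(\eta,l)$ determines a stable run with $j_t=l$, and thus determines $\mathcal I$, $H$ and $\mathbf 1_{\mathcal E}$. Let $F_l$ be the event that $\hat\jmath(I)=l$ for all $I\in\mathcal I(\eta,l)$. The events $F_l$ are disjoint because each family contains $\emptyset$.

On $F_l$, the actual run equals the stable run at $(\eta,l)$. This follows by induction over the requests. A request with $|I|<k_t$ selects $l$, and a request with $|I|\ge k_t$ has $\alpha_t(|I|)=0$.

For positive constants $a_{l'}$, we have $\mathbb P(\xi_{l'}>a_{l'}\xi_l\text{ for all }l'\ne l)=1/(1+\sum_{l'\ne l} a_{l'})$. Using (6),
$$
\mathbb P_1(F_l\mid\eta)=\Big(1+\sum_{l'\ne l}\max_{I\in\mathcal I(\eta,l)}\frac{\Lambda_{l'}(I^c)}{\Lambda_l(I^c)}\Big)^{-1}
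=\frac{\Lambda_l}{\Lambda_l+MH(\eta,l)}\ge\frac{\Lambda_l/M}{1+H(\eta,l)} .
$$

The unlabeled inputs have the same law in both experiments. Hence $\Lambda_l/M$ is the density of $(\eta,j_t)$ under $\mathbb P_0$, with respect to the $\mathbb P_1$-law of $\eta$ times counting measure. If $F_l$ occurs and $(\eta,l)\in\mathcal E$, the certificate in the second experiment is false. Validity and the Cauchy–Schwarz inequality now give
$$
\delta\ge\mathbb E_0\Big[\frac{\mathbf 1_{\mathcal E}}{1+H}\Big]\ge\frac{\mathbb P_0(\mathcal E)^2}{1+\mathbb E_0[H\mathbf 1_{\mathcal E}]} .
$$

For the second claim, (6) gives $\Lambda_l(I^c)\Lambda_{j_t}(I)\le\Lambda_le^{4\varepsilon_t|I|}$. For $l\ne j_t$, the sign $X_{t,l}$ is uniform and independent of $c(Z)$ under $P_j$. Thus $\mathbb E_0[\Lambda_l\mid j]=1$, and summing over $l$ proves the claim. $\square$

### A.5 Proof of Theorem 3

Let $\tau=1-Q/J$. The assumption $\delta\le\tau^3/32$ implies
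$$
\delta e^{L/4}=2^{1/4}\delta^{3/4}\le2^{-7/2}\tau^{9/4}<\tau^2/8. \tag{7}
$$
For an event as in Lemma 2, it follows that
$$
\mathbb E_0[H\mathbf 1_{\mathcal E}]\le e^{L/4}\quad\Longrightarrow\quad\mathbb P_0(\mathcal E)<\tau/2. \tag{8}
$$

**Step 1: a bound for any number of retrainings.** Use the construction with a single window, $k_0=0$, $k_1=1/\gamma$ and $\varepsilon_1=\gamma L/16$. Then $d_1=\gamma L/32$.

Suppose $w<d_1$, and let $\mathcal E=\{U\le R_0+w\}$. The definition of width gives $\mathbb P_0(\mathcal E)\ge1/2$. All sets in $\mathcal I$ have size below $1/\gamma$, and $4\varepsilon_1/\gamma=L/4$. Lemma 2 and (8) give a contradiction. Hence $w\ge\gamma L/32$.

**Step 2: the retraining term.** Let $b=(2/(\gamma L))^{1/J}$. If $b<2$, then $(\gamma L)^{1-1/J}/64<\gamma L/32$, and Step 1 suffices.

If $b\ge2$, use $J$ windows with
$$
k_t=\frac L2\,b^t\quad(0\le t\le J),\qquad \varepsilon_t=\frac{b^{1-t}}8\quad(1\le t\le J).
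$$
Then $k_J=1/\gamma$, $\sum_t\varepsilon_t\le1/4$ and $4\varepsilon_tk_{t-1}=L/4$. For every $t$,
$$
d_t=\frac{\gamma L(b-1)}{32}\ge\frac{\gamma Lb}{64}\ge\frac{(\gamma L)^{1-1/J}}{64}.
$$

Suppose $w$ is smaller than the last quantity. Let $\mathcal E_t$ be the event that $U\le R_0+w$ and no requested set has size in $(k_{t-1},k_t)$. Each run skips at least $J-Q$ of these disjoint intervals, so $\sum_t\mathbb P_0(\mathcal E_t)\ge(J-Q)/2$. Some $t$ therefore has $\mathbb P_0(\mathcal E_t)\ge\tau/2$.

On $\mathcal E_t$, every set in $\mathcal I$ has size at most $k_{t-1}$. Lemma 2 gives $\mathbb E_0[H\mathbf 1_{\mathcal E_t}]\le e^{L/4}$, contradicting (8).

**Step 3: the sampling term.** Take the algorithm that always predicts $1$. Let $Y$ be independent of $X$, with mean $\varepsilon=\frac12\min(1,\sqrt{L/n})$ in one experiment and mean zero in another. The risks are $(1-\varepsilon)/2$ and $1/2$. The likelihood ratio $\Lambda$ of the first experiment to the second has mean $(1+\varepsilon^2)^n\le e^{L/4}$ under the first.

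If $w<\varepsilon/2$, the event $\{U<1/2\}$ has probability at least $1/2$ in the first experiment. By Cauchy–Schwarz, it has probability at least $e^{-L/4}/4$ in the second. This exceeds $\delta$ by (7), contradicting validity. Hence $w\ge\varepsilon/2$.

**Step 4: the unlabeled term.** Let $X$ be uniform, $Y\equiv1$ and $p=\frac18\min(1,L/N)$. Suppose $w<p/2$. The algorithm that always predicts $1$ has risk zero, so its run satisfies $U\le w$ with probability at least $1/2$.

Partition $\mathcal X$ into finitely many cells of equal probability. Form a random set $B$ by including each cell independently with probability $p$. Define a second algorithm that, on the full sample, predicts $-1$ on $B\setminus\{X_1,\dots,X_n\}$. It predicts $1$ in all other cases. Since $P_X$ has no atoms, its risk is $P_X(B)$.

Condition on the data and the certifier's coins. With probability at least $(1-p)^N\ge e^{-2pN}\ge e^{-L/4}$, no cell containing an unlabeled input is included. The two runs are then identical. Independently, the other cells contribute mass at least $p/2$ with probability at least $1/2$, provided there are sufficiently many cells.

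The certificate for the second algorithm is thus false with probability at least $e^{-L/4}/4>\delta$. This contradiction gives $w\ge p/2$ and completes the proof. $\square$

### A.6 Proof of Theorem 4

Put $L'=L+\log(Q+1)$. Use the construction of Appendix A.4 with a single window, $k_0=0$, $k_1=1/\gamma$ and
$$
\varepsilon_1=\varepsilon=\frac{L\sqrt\gamma}{24\sqrt{L'}}\le\frac1{24}.
$$
Then $d_1=\varepsilon/2$ and $r_l(z)=1+\varepsilon yx_{1,l}$. We claim that $\mathbb E_0H\le e^{L/4}$.

Condition on $j_1$ and the certifier's coins. Because the certifier is oblivious, $\mathcal I$ is now a fixed family of at most $Q+1$ sets, each of size below $1/\gamma$. Fix $l\ne j_1$, and let $\widetilde{\mathbb E}$ denote expectation after weighting the law of $D$ by the density $\Lambda_l$. Then
$$
\mathbb E_0\max_{I\in\mathcal I}\Lambda_l(I^c)\Lambda_{j_1}(I)=\widetilde{\mathbb E}\max_{I\in\mathcal I}e^{T_I},\qquad T_I=\sum_{i\in I}\log\frac{r_{j_1}(Z_i)}{r_l(Z_i)} .
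$$

Under the weighted law, the examples are independent. Within each example, $YX_{1,j_1}$ and $YX_{1,l}$ are independent signs with the same mean $\varepsilon$. The summands of $T_I$ are therefore independent and symmetric, and by (6) they are bounded by $4\varepsilon$ in absolute value. Hoeffding's lemma gives $\widetilde{\mathbb E}e^{sT_I}\le\exp(8s^2\varepsilon^2/\gamma)$.

For $s\ge1$, Jensen's inequality yields
$$
\widetilde{\mathbb E}\max_{I\in\mathcal I}e^{T_I}\le\Big(\sum_{I\in\mathcal I}\widetilde{\mathbb E}e^{sT_I}\Big)^{1/s}\le\exp\Big(\frac{\log(Q+1)}s+\frac{8s\varepsilon^2}\gamma\Big).
$$
With $s=8L'/L$, the exponent is at most $L/8+L/9<L/4$. Summing over $l$ and removing the conditioning proves the claim.

If $w<\varepsilon/2$, apply Lemma 2 to $\mathcal E=\{U\le R_0+w\}$, which has probability at least $1/2$. We obtain $1/4\le2\delta e^{L/4}$. Since $\delta\le1/32$, this contradicts (7) with $\tau=1$. Therefore $w\ge\varepsilon/2$, as claimed. $\square$
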